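# Ranking Limits for Generative EHR Prediction: REACH and a Sharp Factor of Two for Rare Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The REACH estimator of Solo et al. never has higher variance than Monte Carlo, but its practical value is measured by AUROC. We determine how far the variance guarantee extends to AUROC for rare outcomes. It does not extend outright: for any fixed number of timelines, a perfectly specified model can have AUROC near 1 while its REACH estimates have AUROC near 0. Nevertheless, suppose that the model orders patients correctly and that its risks are at most $\rho\le1/2$. We prove that REACH then loses at most $2/(1-\rho)^2$ times as much AUROC to sampling as Monte Carlo, at every sample size. Against Monte Carlo with a Poisson number of timelines, the best constant is exactly 2, with no restriction on the risks. A matching lower bound covers every black-box estimator with a finite budget: retaining REACH's gains on spontaneous outcomes forces a worst-case factor of at least 2. The guarantees follow from a two-sample inequality for sums of independent $[0,1]$ variables, which holds however close the two means are.

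## 1 Introduction

A generative model of electronic health records (EHRs) predicts an outcome by simulating a patient's future. Monte Carlo reports the fraction of simulated timelines that contain the outcome. For rare outcomes, it gives most patients a score of zero. Solo et al. [1] address this with two unbiased estimators, SCOPE and REACH, which use the model's next-token probabilities. They prove that REACH has no more variance than either SCOPE or Monte Carlo, and they report large savings in the inference needed to reach a given AUROC.

Their theorem and their experiments concern different quantities. Variance describes one patient's estimate, whereas AUROC depends on the order of two patients' estimates. One patient's risk may be spread evenly across timelines, while another's is concentrated in a few deteriorating ones. REACH detects the first kind of risk at once and usually misses the second. It can therefore turn Monte Carlo's ties into wrong orderings. We ask how much damage this can do, and whether a better estimator could avoid it.

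Our contributions are:

- **A ranking guarantee** *(REACH).* For correctly ordered risks bounded by $\rho\le1/2$, REACH's AUROC loss is at most $2/(1-\rho)^2$ times Monte Carlo's. Standard tail comparisons give $2e\approx5.44$.
- **A matching lower bound** *(all black-box estimators).* For sufficiently rare outcomes, removing a fraction $w$ of Monte Carlo's loss on spontaneous outcomes forces a worst-case factor of essentially $1+w$. This trade-off is exact as $\rho\to0$.
- **Reversal of the ranking** *(SCOPE & REACH).* Both can have AUROC near 0 when the model's exact risks have AUROC near 1.
- **No constant-factor guarantee** *(SCOPE).* SCOPE's loss can exceed Monte Carlo's by any factor, even for rare outcomes.

### 1.1 Problem Statement

A patient's *risk* $p$ is the probability that the model generates the outcome token $O$ before the timeline ends. We compare four scores, each sampled independently for different patients.

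- **Monte Carlo**, $M_n$, is distributed as $\mathrm{Bin}(n,p)/n$.
- **Poissonized Monte Carlo**, $\tilde M_n$, draws a Poisson number of timelines with mean $n$ and divides the number containing $O$ by $n$. It is distributed as $\mathrm{Poi}(np)/n$.
- **SCOPE**, $\mathcal S_n$, averages $\sum_t h_t$ over $n$ timelines. Here $h_t$ is the next-token probability of $O$, and the sum stops when $O$ appears or the timeline ends.
- **REACH**, $\mathcal R_n$, averages $1-\prod_t(1-h_t)$ over $n$ timelines generated with $O$ masked. If some $h_t=1$, that timeline stops with value 1.

Our guarantee uses one fact from [1]: REACH averages $n$ independent variables in $[0,1]$, each with mean $p$.

A *cohort* is a distribution over patients whose outcome prevalence $\pi$ lies in $(0,1)$. It is *correctly ordered* if a patient's true outcome probability $\tau$ is a nondecreasing function of $p$. It is *perfectly specified* if $\tau=p$.

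Let $A(s)$ be the AUROC of a score $s$. This is the probability, including sampling randomness, that a random case outranks a random control, with ties counted as one half. Let $A^*$ be the AUROC of the exact risk $p$. The *loss* due to sampling is
$$\Delta(s)=A^*-A(s).$$

For two patients with risks $p>q$ and scores $s,s'$, define the *pairwise error*
$$\operatorname{err}(s,s')=\mathbb P(s<s')+\tfrac12\mathbb P(s=s').$$
Write $m_n(p,q)$ for the pairwise error of $M_n$.

## 2 Description of the Guarantee and the Lower Bound

### 2.1 The Factor-Two Guarantee

**Theorem 1.** *For every correctly ordered cohort and every $n\ge1$:*

*(a) $\Delta(\mathcal R_n)\le2\,\Delta(\tilde M_n)$, and the constant 2 cannot be lowered.*

*(b) If all risks are at most $\rho\le1/2$, then $\Delta(\mathcal R_n)\le\dfrac{2}{(1-\rho)^2}\,\Delta(M_n)$.*

Both bounds follow from an inequality that does not involve sequence models.

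**Theorem 2.** *Let $(X_i)$ and $(Y_j)$ be finite families of jointly independent random variables in $[0,1]$.*

*(a) Suppose $\lambda=\sum\mathbb EX_i>\mu=\sum\mathbb EY_j$. Let $\Pi_\lambda,\Pi_\mu$ be independent Poisson variables with these means. Then*
$$\mathbb P\Big(\sum X_i\le\sum Y_j\Big)\le2\,\mathbb P(\Pi_\lambda<\Pi_\mu)+\mathbb P(\Pi_\lambda=\Pi_\mu).$$

*(b) Suppose each family has $n$ members, with $\mathbb EX_i=p$, $\mathbb EY_j=q$ and $0\le q<p\le1/2$. Then*
$$\mathbb P\Big(\sum X_i\le\sum Y_j\Big)\le\frac{2}{(1-p)^2}\,m_n(p,q).$$

No minimum gap between the means is required. This matters for rare outcomes, where $n(p-q)$ is often far below 1.

### 2.2 The Lower Bound for Black-Box Estimators

A *black-box estimator with budget $N$* adaptively queries a patient's next-token distributions and returns a real score. Its queries must be prefixes of at most $N$ complete timelines, which it may choose freely. It is run separately on each patient and has no other information about the patient. It may be biased, and it may share randomness across patients. The definition includes importance sampling, splitting and adaptive stopping within the budget.

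**Theorem 3.** *Fix integers $N\ge n\ge1$ and numbers $\rho,\eta\in(0,1)$. For every black-box estimator $s$ with budget $N$, there are two perfectly specified cohorts, with all risks at most $\rho$, such that:*

*(i) On the first cohort, REACH has zero loss with any number of timelines.*

*(ii) The values $r_1,r_2$ of $\Delta(s)/\Delta(M_n)$ on the two cohorts satisfy*
$$r_1+r_2\ge2-\eta.$$

REACH has $r_1=0$, so its worst-case ratio is at least 2, even with any fixed multiple of Monte Carlo's budget. Conversely, an estimator that never does worse than Monte Carlo has $r_1\ge1-\eta$. It gains almost nothing on a cohort that REACH orders exactly from one timeline.

## 3 Related Work

Token masking as a proposal for hitting-time queries appears in Boyd et al. [2]. Solo et al. [1] prove the variance comparisons above and introduce *spontaneity*, the part of the outcome's variance that REACH removes. Their AUROC comparisons are empirical. The pairwise formula for AUROC loss in Section 4.1 is standard [3].

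The standard route to a result like Theorem 2 has two steps. Hoeffding's convex comparison replaces bounded variables by Bernoulli variables [4]. Bentkus's argument converts this to a tail comparison at the cost of a factor $e$ [5]. Applied to the variables $1-X_i$ and $Y_j$, with ties counted as one half, this gives $2e\,m_n(p,q)$ for all risks. Theorem 2 reduces $2e$ to the optimal value 2 in the rare-outcome limit.

Recent sharp tail bounds include Ling's proof of Samuels' conjecture [6], the bounds of Strack and Westermann [7], and bounds for adapted sums [8]. These are stated for a single sum and a fixed threshold. We have not found the two-sample comparison of Theorem 2 in the literature.

In treatment choice, Schlag [9] and Stoye [10] replace bounded outcomes by coin flips to obtain minimax regret rules. This reverses the Rao–Blackwellization behind REACH. Stoye's web appendix reports that comparing raw sample means incurs at least double the minimax regret in very small samples. That observation is the closest precedent we know for our examples. Theorem 2 supplies an upper bound for each pair of means and every sample size.

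Two of our tools have earlier forms. Backward induction for martingale tails is used, for example, by Dzindzalieva [11]. The construction in Lemma 4 is a discrete version of the martingale of Dubins and Gilat [12]. The additional idea here is to reveal the two sums in an order that depends on which one is ahead.

## 4 Proofs

### 4.1 Reduction of AUROC to Pairwise Errors

Draw two independent patients, marking the second with primes. Let $\psi(s,s')=\mathbb 1_{\{s>s'\}}+\frac12\mathbb 1_{\{s=s'\}}$. Since $\psi(s',s)=1-\psi(s,s')$, exchanging the patients gives
$$\pi(1-\pi)A(s)=\mathbb E[\tau(1-\tau')\psi(s,s')]=\tfrac12\mathbb E\big[\tau'(1-\tau)+(\tau-\tau')\psi(s,s')\big].$$
Subtract this from the same identity for the exact risk. In a correctly ordered cohort, $p=p'$ implies $\tau=\tau'$, so
$$\Delta(s)=\frac{\mathbb E\big[(\tau-\tau')\,\mathbb 1_{\{p>p'\}}\operatorname{err}(s,s')\big]}{\pi(1-\pi)}.\tag{1}$$
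Here the error is conditional on the two patients.

The weights in (1) are nonnegative and do not depend on $s$. The inequalities in Theorem 1 therefore follow by applying Theorem 2 to the REACH samples of each pair of patients. Equation (1) also shows that, in a cohort with two patient types, a ratio of losses equals the corresponding ratio of pairwise errors.

### 4.2 Derivation of the Race Inequality

Call $Z_1,\dots,Z_k$ a *$p$-sequence* if its terms lie in $[0,1]$ and $\mathbb E[Z_i\mid Z_1,\dots,Z_{i-1}]=p$ for every $i$.

Fix $0\le q\le p\le1/2$ with $p>0$. Let $W_{k,l}=\mathrm{Bin}(k,p)-\mathrm{Bin}(l,q)$, with the two terms independent. Define
$$f(y)=\min\{2,\max\{0,1-y\}\},\qquad v_{k,l}(x)=\mathbb Ef(x+W_{k,l}).$$
The function $v_{k,l}$ is nonnegative and nonincreasing, and
$$v_{k,l}(0)=2\,\mathbb P(W_{k,l}<0)+\mathbb P(W_{k,l}=0).\tag{2}$$

Call a pair of nonnegative integers $(k,l)$ *admissible* if $kp\ge lq$. Call it *critical* if, in addition, $(k-1)p<lq$.

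**Lemma 1.** *If $(k,l)$ is admissible, then $v_{k,l}$ is convex on $[-1,1]$.*

The proof is in Appendix A. The function $v_{k,l}$ is not convex on the whole line, so the variables cannot simply be replaced by Bernoulli variables in a fixed order. We instead always reveal the next term of the sum that is behind. The lead then stays in $[-1,1]$, where Lemma 1 applies.

**Lemma 2.** *Suppose $v_{k,l}(0)\ge\gamma>0$ for every critical pair. Let $(k,l)$ be admissible. Let $Z_1,\dots,Z_k$ be a $p$-sequence, and let $Z'_1,\dots,Z'_l$ be a $q$-sequence independent of it. Then, for all $x\in[-1,1]$,*
$$\gamma\,\mathbb P\Big(x+\sum Z_i\le\sum Z'_j\Big)\le v_{k,l}(x).\tag{3}$$

*Proof.* We use induction on $k+l$. The first two cases include the base case $k=l=0$.

*Case 1: $x\le0$ and $(k,l)$ is critical.* Then $v_{k,l}(x)\ge v_{k,l}(0)\ge\gamma$.

*Case 2: $x>0$ and $l=0$.* The probability in (3) is zero.

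*Case 3: $x\le0$ and $(k,l)$ is not critical.* Then $k\ge1$ and $(k-1,l)$ is admissible. Conditional on $Z_1$, the remaining terms still form an independent $p$-sequence and $q$-sequence. Also $[x,x+1]\subseteq[-1,1]$. By induction and then Lemma 1, the left side of (3) is at most
$$\mathbb E\,v_{k-1,l}(x+Z_1)\le(1-p)\,v_{k-1,l}(x)+p\,v_{k-1,l}(x+1)=v_{k,l}(x).$$

*Case 4: $x>0$ and $l\ge1$.* Then $(k,l-1)$ is admissible and $[x-1,x]\subseteq[-1,1]$. Conditioning on $Z'_1$ in the same way bounds the left side of (3) by
$$\mathbb E\,v_{k,l-1}(x-Z'_1)\le(1-q)\,v_{k,l-1}(x)+q\,v_{k,l-1}(x-1)=v_{k,l}(x).\qquad\square$$

### 4.3 Derivation of the Binomial Bound

**Lemma 3.** *Every critical pair satisfies $v_{k,l}(0)\ge(1-p)^2$.*

The proof is in Appendix B. Apply Lemma 2 with $k=l=n$, $x=0$ and $\gamma=(1-p)^2$. By (2), $v_{n,n}(0)=2m_n(p,q)$. This proves Theorem 2(b). $\square$

### 4.4 Derivation of the Poisson Bound

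Suppose both sequences have the same conditional mean, $p=q=h$. The critical pairs are then those with $k=l$, and symmetry gives $v_{k,k}(0)=1$. So Lemma 2 holds with $\gamma=1$. We reduce to this case by cutting each variable into pieces.

**Lemma 4.** *Let $Y\in[0,1]$ have mean $rh$, where $r\ge0$ is an integer and $0<h\le1$. There is an $h$-sequence of length $r$ whose sum has the law of $Y$.*

The proof is in Appendix C.

Let $h\le1/2$ be the reciprocal of an integer. Replace each $X_i$ by $c_iX_i$, choosing $c_i\in[0,1]$ to round its mean down to the nearest multiple of $h$. Replace each $Y_j$ by $1-c'_j(1-Y_j)$, choosing $c'_j\in[0,1]$ to round its mean up to the nearest multiple of $h$. These changes can only enlarge the event $\{\sum X_i\le\sum Y_j\}$.

Write the new total means as $kh$ and $lh$. As $h\to0$, they tend to $\lambda$ and $\mu$, so eventually $k\ge l$. Apply Lemma 4 independently to every variable and concatenate the pieces within each family. This gives two independent $h$-sequences of lengths $k$ and $l$. Lemma 2 yields
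$$\mathbb P\Big(\sum X_i\le\sum Y_j\Big)\le\mathbb Ef\big(\mathrm{Bin}(k,h)-\mathrm{Bin}(l,h)\big).$$
As $h\to0$, the right side tends to $\mathbb Ef(\Pi_\lambda-\Pi_\mu)$. This proves Theorem 2(a). $\square$

### 4.5 Derivation of the Lower Bound

Consider timelines that begin with a string $z$ drawn uniformly from $K$ strings of equal length. These strings contain neither $O$ nor discharge. The next token is $O$ with probability $H(z)$ and discharge otherwise. We use two patient types.

- **Flat$(q)$** has $H\equiv q$. Its risk is $q$, and its outcome is entirely spontaneous.
- **Marked$(S)$** has $H=\mathbb 1_S$ for a set $S$ of $pK$ strings. Its risk is $p$, and its outcome is determined by the preceding tokens.

For both types, one sample of SCOPE or REACH equals $H(z)$.

Choose a rational $p\in(0,\rho]$ with $2(1-p)^{N-n}>2-\eta$. For large $K$ with $pK$ an integer, put
$$\omega_K=\prod_{i=0}^{N-1}\Big(1-\frac{pK}{K-i}\Big).$$
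As $K\to\infty$, we have $\omega_K\to(1-p)^N$. As $q\to0$, we have $m_n(p,q)\to(1-p)^n/2$. We may therefore fix $K$ and $q\in(0,p)$ so that
$$\omega_K/m_n(p,q)\ge2-\eta.\tag{4}$$

The first cohort is an equal mixture of Flat$(q)$ and Flat$(0)$, with $\tau$ equal to the risk. REACH returns the exact risk, which proves (i). Let $e_1$ be the pairwise error of $s$ on these two types. Since $m_n(q,0)\le1/2$, we have $r_1\ge2e_1$.

The second cohort is an equal mixture of Marked$(S)$ and Flat$(q)$, again with $\tau$ equal to the risk. To choose $S$, first draw it uniformly among sets of size $pK$.

Run $s$ on Flat$(0)$ and on Marked$(S)$ with the same randomness. The run on Flat$(0)$ reads $H$ at no more than $N$ strings, chosen independently of $S$. Conditional on all of the estimator's randomness, including that used for the Flat$(q)$ patient, these strings avoid $S$ with probability at least $\omega_K$. When they do, the two runs see the same answers and return the same score.

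The estimator ranks Flat$(0)$ below Flat$(q)$ with probability $1-e_1$, counting ties as one half. The same ranking is wrong for Marked$(S)$, whose risk exceeds $q$. The pairwise error on the second cohort, averaged over $S$, is thus at least $\omega_K(1-e_1)$. Fix a set $S$ whose error is at least this large. By (4),
$$r_1+r_2\ge2e_1+(2-\eta)(1-e_1)\ge2-\eta.$$
This proves Theorem 3. $\square$

The same types show that the constant in Theorem 1(a) is optimal. If $0<q<\min\{p,1/n\}$, then $\mathcal R_n$ ranks Marked$(S)$ below Flat$(q)$ exactly when it draws no marked string. There are no ties, so its pairwise error is
$$(1-p)^n.\tag{5}$$
As $q\to0$, the error of $\tilde M_n$ tends to $e^{-np}/2$. Letting $p\to0$ afterwards makes the ratio tend to 2. $\square$

## 5 Results

**The bound is nearly attained at realistic risks.** Solo et al. illustrate Monte Carlo's ties with $n=100$, $p=10^{-3}$ and $q=10^{-4}$. Let the higher-risk patient be Marked and the lower-risk patient be Flat. The binomial distribution and (5) give the following probabilities.

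| Estimator | Correct order | Tie | Wrong order | Pairwise error |
|---|---|---|---|---|
| Monte Carlo | 0.094 | 0.897 | 0.009 | 0.457 |
| SCOPE or REACH | 0.095 | 0 | 0.905 | 0.905 |

The ratio of losses is 1.98. Theorem 1(b) bounds it by 2.005 for every correctly ordered cohort with risks at most $10^{-3}$.

**The ranking can be reversed almost completely.** Fix $n$ and a small rational $\varepsilon>0$. Take a perfectly specified cohort in which a fraction $\varepsilon$ of patients are Marked with risk $\varepsilon$ and the rest are Flat$(\varepsilon^3)$. Then $\pi=\varepsilon^2+(1-\varepsilon)\varepsilon^3$, and (1) becomes
$$\Delta(s)=G\cdot\operatorname{err},\qquad G=\frac{\varepsilon(1-\varepsilon)(\varepsilon-\varepsilon^3)}{\pi(1-\pi)}\longrightarrow1\quad(\varepsilon\to0).$$
A constant score has error $1/2$ and AUROC $1/2$, so $A^*=(1+G)/2$. By (5), as $\varepsilon\to0$,
$$A^*\to1,\qquad A(M_n)\to\tfrac12,\qquad A(\mathcal S_n)=A(\mathcal R_n)\to0.$$

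**The trade-off in Theorem 3 is exact in the rare-outcome limit.** Use one shared coin to score the whole cohort by REACH with probability $w$ and by Monte Carlo otherwise. This rule has $r_1=1-w$. By Theorem 1(b), its worst-case ratio over correctly ordered cohorts is at most $1-w+2w/(1-\rho)^2$, which tends to $1+w$ as $\rho\to0$.

**SCOPE has no comparable guarantee.** For every $\rho>0$ and every $C$, there are an $n$ and a perfectly specified cohort with risks at most $\rho$ for which $\Delta(\mathcal S_n)>C\,\Delta(M_n)$. Appendix D gives the construction.

## 6 Conclusion

For correctly ordered rare outcomes, REACH can eliminate Monte Carlo's AUROC loss, and in the worst case it essentially doubles that loss. No black-box estimator with a finite budget can keep the first property and improve the second. The guarantee uses only independence, unbiasedness and the range $[0,1]$. It therefore applies to any estimator that averages per-timeline scores with those properties.

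### 6.1 Limitations

The AUROC guarantees assume correct ordering. Without it, Theorem 2 controls disagreement with the model's own ranking, but not with the true outcomes. Budgets count timelines, which may differ in length between estimators. The lower-bound cohorts are artificial and contain very small risks, so they do not contradict the gains measured in [1]. For ordinary Monte Carlo at a fixed $\rho\le1/2$, we locate the best constant only between $2$ and $2/(1-\rho)^2$.

### 6.2 Future Work

We do not know whether the factor $(1-p)^{-2}$ can be removed from Theorem 2(b). It would also be useful to measure how spontaneity varies between patients with the same outcome of interest, since that variation produces the reversals constructed here.

## Appendix A: Proof of Convexity (Lemma 1)

Write $v=v_{k,l}$ and $W=W_{k,l}$. The function $v$ is linear on $[-1,0]$ and on $[0,1]$, and
$$v(-1)-2v(0)+v(1)=\mathbb P(W=1)-\mathbb P(W=-1).$$
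We show that this quantity is nonnegative.

Let $u_i,u'_i$ be the mass functions of $\mathrm{Bin}(k,p)$ and $\mathrm{Bin}(l,q)$. Put
$$\alpha=\frac p{1-p},\qquad\beta=\frac q{1-q},\qquad w_i=\frac{u_iu'_i}{i+1}.$$
Since $(i+1)u_{i+1}=\alpha(k-i)u_i$, and similarly for $u'$,
$$\mathbb P(W=1)-\mathbb P(W=-1)=\sum_iw_i\big[\alpha(k-i)-\beta(l-i)\big].$$
Let $I$ have mass function proportional to $w_i$, and let $m=\mathbb EI\in[0,\min\{k,l\}]$. It suffices to show $\alpha(k-m)\ge\beta(l-m)$. Note that
$$\alpha(k-m)=m+\frac{kp-m}{1-p},\qquad\beta(l-m)=m+\frac{lq-m}{1-q}.\tag{6}$$

If $m\le lq$, the claim follows from (6), because $kp\ge lq$ and $p\ge q$.

Suppose $m>lq$. The binomial recurrences give
$$(i+1)(i+2)\,w_{i+1}=\alpha\beta(k-i)(l-i)\,w_i.$$
Summing over $i$ shows that $\mathbb E[I(I+1)-\alpha\beta(k-I)(l-I)]=0$. This quadratic is convex in $I$, since $\alpha\beta\le1$. Jensen's inequality gives
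$$m(m+1)\le\alpha(k-m)\cdot\beta(l-m).$$
By (6), $0\le\beta(l-m)<m$. Hence $\alpha(k-m)>m>\beta(l-m)$. $\square$

## Appendix B: Proof of the Bound at Critical Pairs (Lemma 3)

For every $l$, we have $v_{0,l}(0)\ge1$. For $k\ge1$, nonnegativity of $f$ gives $v_{k,l}(0)\ge(1-p)v_{k-1,l}(0)$. It therefore suffices to show $v_{\kappa,l}(0)\ge1-p$ when $\kappa=k-1\ge1$.

Put $\lambda=\kappa p$. Criticality gives $\lambda<lq\le lp$, so $l>\kappa$. For an integer $0\le i\le\kappa$ and a real $t\in[\kappa,l]$, define
$$b_t(i)=\binom ti\Big(\frac\lambda t\Big)^i\Big(1-\frac\lambda t\Big)^{t-i},\qquad g_t(y)=\frac1{t-\lambda}-\frac1{t-y}.$$
Differentiation gives
$$\frac{\partial}{\partial t}\log b_t(i)=\int_0^\lambda g_t(y)\,dy-\sum_{j=0}^{i-1}g_t(j).$$
On $[0,t)$, the function $g_t$ is decreasing and vanishes at $\lambda$. Thus
$$\sum_{j=0}^{i-1}g_t(j)\le\sum_{0\le j\le\lambda}g_t(j)\le g_t(0)+\int_0^\lambda g_t(y)\,dy.$$
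The derivative is therefore at least $-g_t(0)$. Integrating from $\kappa$ to $l$ yields
$$\frac{b_l(i)}{b_\kappa(i)}\ge\frac{1-p}{1-\lambda/l}\ge1-p.\tag{7}$$

Take independent variables $B,\tilde B\sim\mathrm{Bin}(\kappa,p)$ and $B'\sim\mathrm{Bin}(l,\lambda/l)$. Then
$$v_{\kappa,l}(0)\ge\mathbb Ef(B-B')\ge(1-p)\,\mathbb Ef(B-\tilde B)=1-p.$$
The first step uses $\lambda/l<q$ and the monotonicity of $f$. The second uses (7) and $f\ge0$. The last uses the symmetry of $B-\tilde B$. $\square$

## Appendix C: Proof of the Decomposition (Lemma 4)

If $r=0$, then $Y=0$ almost surely and the empty sequence works. Otherwise write $Y=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ nondecreasing. The function
$$\varphi(a)=\frac1a\int_0^aQ(u)\,du$$
is continuous and nondecreasing on $(0,1]$, with $\varphi(0+)=Q(0+)$ and $\varphi(1)=rh$.

Put $c_j=(r-j)h$ and $a_0=1$. For $1\le j\le r$, choose $a_j$ with $\varphi(a_j)=c_j$ if $c_j>Q(0+)$, and set $a_j=0$ otherwise. Then $1=a_0\ge a_1\ge\dots\ge a_r=0$, and $Y\ge c_j$ on $\{U>a_j\}$.

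The $\sigma$-fields $\mathcal F_j=\sigma(\max\{U,a_j\})$ increase with $j$. The martingale $V_j=\mathbb E[Y\mid\mathcal F_j]$ equals $c_j$ on $\{U\le a_j\}$ and $Y$ elsewhere. Define
$$Z_j=V_j-V_{j-1}+h=\begin{cases}0,&U\le a_j,\\ Y-c_j,&a_j<U\le a_{j-1},\\ h,&U>a_{j-1}.\end{cases}$$
Each $Z_j$ lies in $[0,1]$, is $\mathcal F_j$-measurable, and satisfies $\mathbb E[Z_j\mid\mathcal F_{j-1}]=h$. Hence $(Z_j)$ is an $h$-sequence. Its sum is $V_r-V_0+rh=Y$. $\square$

## Appendix D: Counterexample for SCOPE

We use the coin model that Solo et al. [1] give to show that SCOPE can increase variance. With probability $\theta$, the model tosses a fair coin until the first head or the third toss. Otherwise it stops immediately. A head is the outcome.

The risk is $p=7\theta/8$. One SCOPE sample equals half the number of tosses, so its second moment is $15\theta/16=15p/14$. Its variance $\sigma_S^2=15p/14-p^2$ exceeds the Monte Carlo variance $\sigma_M^2=p-p^2$.

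Fix $0<p\le\min\{\rho,1/2\}$ and $z>0$. For large $n$, take a perfectly specified cohort of two such patient types, with risks $p$ and $p-z/\sqrt n$. All samples are uniformly bounded, so the central limit theorem for triangular arrays applies. Together with (1), it gives
$$\lim_{n\to\infty}\frac{\Delta(\mathcal S_n)}{\Delta(M_n)}=\frac{\Phi\big(-z/(\sqrt2\,\sigma_S)\big)}{\Phi\big(-z/(\sqrt2\,\sigma_M)\big)},$$
where $\Phi$ is the standard normal distribution function. Since $\sigma_S>\sigma_M$, this limit tends to infinity as $z\to\infty$. $\square$
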